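# Exact Learning of Primitive Formal Ordered Tree Systems via Queries: A Short Proof Using Bracket Words

Claude

*Autonomous unpublished manuscript*

**SUMMARY** A primitive formal ordered tree system (pFOTS) is a logic program that generates labeled ordered trees. Uchida et al. proved that one unknown rule over a background pFOTS program satisfying their PSI condition is exactly learnable from a positive example with $n$ vertices and $O(n^2)$ membership queries. We give a short, self-contained proof of this theorem. Our learner writes the example as a bracket word and shortens it by cutting letters on both sides of a subtree, without examining the letters it cuts. One extremal argument shows that these cuts lead to a shortest positive example.

## 1. Introduction

In the query learning model of Angluin [1], a learner identifies an unknown language by asking questions about it. Uchida, Matsumoto, Shoudai, Suzuki and Miyahara [2] studied tree languages given by a known pFOTS program $\Gamma$ together with one unknown rule. They proved that one positive example and quadratically many membership queries suffice, first when $\Gamma$ has one predicate symbol [2, Theorem 1] and then when it has several [2, Theorem 2].

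Their learner shrinks the example and then tests its edges. To shrink it, the learner runs the rules of $\Gamma$ backwards. This involves contraction pairs with two kinds of wildcard, 2-port subtrees, a matching relation and contraction operators. Correctness is proved by modifying a refutation tree.

We show that none of this machinery is needed. The oracle checks every step, so the learner does not have to recognize where a rule was applied. It only needs a list of $O(n)$ shorter words that contains a positive example.

First, we write trees as bracket words, so that applying a rule inserts a bounded number of letters on the two sides of a subtree. Second, we take as our list all ways of cutting that many letters there. A longest pattern lying between the example and the target shows that one of these cuts succeeds. Finally, we obtain both theorems of [2] from one algorithm. Of the rules of $\Gamma$ other than facts, this algorithm needs to know only a bound on their size.

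For string patterns, learning from one example and queries was studied by Marron [3] and by Matsumoto and Shinohara [4]. Matsumoto et al. [5] obtained a linear number of queries for regular string patterns. For tree patterns, Matsumoto and Shoudai [6] treated height-bounded variables. The closest work is [2], which contains the only earlier proof of the theorem known to us. We keep its plan of shrinking and then testing, and its two-label test for variables. Our Lemma 2 takes the place of its Lemma 1. The bracket encoding is classical, and viewing a tree with a hole as a pair of strings is familiar from tree adjoining and head grammars [7]. Deleting parts of an input and letting a test decide is the idea of delta debugging [8]. Our proof uses no result from these papers.

Section 2 gives the definitions and Sect. 3 the proof. Section 4 discusses how the bound depends on $\Gamma$.

## 2. Preliminaries

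### 2.1 Tree Patterns as Words

Let $\Sigma$, $\Lambda$ and $\Pi$ be alphabets of vertex labels, edge labels and predicate symbols. Taking copies if necessary, we assume that they are disjoint and do not contain $\#$. A *tree* is a rooted ordered tree with vertex labels in $\Sigma$ and edge labels in $\Lambda$. A *pattern* may also have edges labeled in $\Pi$, which are called *variables*.

Suppose that a vertex $\nu$ has label $\sigma$ and is joined to its children $\nu_1,\dots,\nu_d$ by edges labeled $c_1,\dots,c_d$. The *block* of $\nu$ is the word

$$w(\nu)=\sigma\; c_1\,w(\nu_1)\,\#\;\cdots\;c_d\,w(\nu_d)\,\#.$$

Thus each $c_i$ is an opening bracket, closed by $\#$. The block of the root determines the pattern, and we identify the two. A pattern $s$ with $n$ vertices is then a word of length $|s|=3n-2$. It has $n$ blocks, each regarded as a factor at a definite position.

A pattern with a designated non-root leaf, its *port leaf*, has the form $\sigma u\tau v$, where $\sigma$ and $\tau$ are the letters of the root and the port leaf. We call $(u,v)$ its *frame*. To *substitute* this pattern for a variable, we delete the variable and identify the root with its upper end and the port leaf with its lower end. The two ends keep their labels, and the children of the root take the place of the variable in the sibling order. If the variable has label $p$ and its lower end has block $y$, this is the operation

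$$x\,p\,y\,\#\,z\;\longmapsto\;x\,u\,y\,v\,z. \tag{1}$$

A one-edge tree with edge label $a$ has frame $(a,\#)$, so substituting it just overwrites $p$ with $a$. Any larger pattern has $|uv|>2$, so substituting it makes the word longer.

### 2.2 Primitive Formal Ordered Tree System

A *primitive rule* [2] is a clause $p(t)\leftarrow q_1(t_1),\dots,q_m(t_m)$ of one of two kinds.

1. $m=0$ and $t$ is a one-edge tree. Such a rule is a *fact*.
2. $m\ge1$, the head $t$ has at least three vertices and exactly $m$ distinctly named variables, and $t_1,\dots,t_m$ are these variables, each standing alone.

We give the variable $t_i$ of $t$ the label $q_i$ and abbreviate the rule to $p\to t$. This forgets only the names of the variables and the order of the body. As in [2], each predicate symbol has a fixed pair of vertex labels, its *pointer*, which marks the root and the port leaf in its atoms. In particular, the pointers fix the vertex labels of facts and body atoms.

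**Definition 1:** A *pFOTS program* is a finite set $\Gamma$ of primitive rules containing a fact for every predicate symbol that occurs in it. We write $\Pi(\Gamma)$ for the set of these symbols, and $\Lambda_p$ for the set of edge labels in the facts for $p$.

From now on, all variables have labels in $\Pi(\Gamma)$. The language $L(\Gamma,p)$ consists of the trees $T$ for which $p(T)$ is provable from $\Gamma$. For a pattern $s$, let $L_\Gamma(s)$ be the set of trees obtained by substituting for each variable, independently, a tree in $L(\Gamma,q)$, where $q$ is the label of that variable.

To prove $p(T)$, that is, to refute the goal $\leftarrow p(T)$, means to choose a rule for $p$, express $T$ as an instance of its head, and prove the resulting body atoms. In our notation,

$$L(\Gamma,p)=\bigcup_{(p\to t)\in\Gamma}L_\Gamma(t), \tag{2}$$

where the trees in $L_\Gamma(t)$ inherit the port leaf of $t$. We use nothing else about provability.

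**Definition 2:** ([2]) The program $\Gamma$ satisfies the *predicate symbol identifiable (PSI) condition* if each $p\in\Pi(\Gamma)$ has two distinct edge labels $a_p,b_p$ such that, for all $q\in\Pi(\Gamma)$,

$$\{a_p,b_p\}\subseteq\Lambda_q\iff q=p. \tag{3}$$

A program with one predicate symbol and at least two facts, as in [2, Theorem 1], satisfies this condition. Hence that case needs no separate treatment.

### 2.3 Query Learning Model

Fix a pFOTS program $\Gamma$ satisfying the PSI condition, and a predicate symbol $r\notin\Pi(\Gamma)$. The target is given by an unknown primitive rule $\alpha_*=(r\to t_*)$ whose body uses only symbols in $\Pi(\Gamma)$. Since $r$ occurs only in the head of $\alpha_*$, the target language is

$$L_*=L(\Gamma\cup\{\alpha_*\},r)=L_\Gamma(t_*).$$

These languages form the class called $p\mathcal{GRRL}(\Gamma,r)$ in [2].

The learner receives one *positive example* $T\in L_*$. A *membership query* $\mathbf{MQ}(S)$ returns `yes` if the tree $S$ is in $L_*$, and `no` otherwise. For a word that is not a tree, the learner supplies the answer `no` itself. The learner *exactly identifies* $L_*$ if it outputs a rule $\alpha$ of the above form with $L(\Gamma\cup\{\alpha\},r)=L_*$.

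## 3. Exact Learning of Tree Languages with Background pFOTS Programs via Cuts

The learner works in two steps.

1. It cuts the example for as long as some cut is positive (Sect. 3.1).
2. It changes one letter at a time to find the variables and their labels (Sect. 3.2).

### 3.1 Finding a Shortest Positive Example

A *filling* of a pattern $s$ is a word obtained by overwriting each occurrence of each predicate symbol $q$ with some letter of $\Lambda_q$.

**Lemma 1:** The members of $L_\Gamma(s)$ of length at most $|s|$ are exactly the fillings of $s$.

*Proof.* By (1), substituting a one-edge tree overwrites one letter, and substituting any larger tree increases the length. By (2), the one-edge trees in $L(\Gamma,q)$ are exactly those of the facts for $q$, because all other heads have at least three vertices. □

Let $k$ be an upper bound on $|uv|$ over the frames $(u,v)$ of the heads in $\Gamma$.

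**Definition 3:** A *cut* of a tree $S$ is a word $x\,a_p\,y\,\#\,z$ such that $p\in\Pi(\Gamma)$ and

$$S=x\,u\,y\,v\,z,\qquad y\text{ is a block of }S,\qquad 2<|uv|\le k.$$

There is no condition on the letters of $u$ and $v$. Every cut is shorter than $S$ and is determined by $p$, $|u|$, $|v|$ and the block $y$. So a tree with $n$ vertices has at most $|\Pi(\Gamma)|(k+1)^2n$ cuts.

**Example 1:** Let $\Gamma$ consist of the facts $p\to\sigma a\tau\#$ and $p\to\sigma b\tau\#$ and the rule $p\to\sigma p\tau\#po\#$, where $\sigma,\tau,o\in\Sigma$. Take $a_p=a$ and $k=5$. For the target $t_*=\sigma poc\tau\#\#$, the positive example

$$\sigma\;\underbrace{a}_{u}\;\underbrace{oc\tau\#}_{y}\;\underbrace{\#bo\#}_{v}$$

has the cut $\sigma aoc\tau\#\#$, which is a filling of $t_*$.

**Lemma 2:** If $S\in L_*$ and $|S|>|t_*|$, then some cut of $S$ is in $L_*$.

*Proof.* Choose a longest pattern $s$ such that

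$$S\in L_\Gamma(s)\subseteq L_*\quad\text{and}\quad |s|<|S|.$$

One exists, since $t_*$ satisfies these conditions. Fix a substitution that turns $s$ into $S$. As $|s|<|S|$, some variable, say with label $p$, receives a tree with more than one edge. By (2), that tree lies in $L_\Gamma(t)$ for a rule $p\to t$ of $\Gamma$ that is not a fact. The frame $(u,v)$ of $t$ satisfies $2<|uv|\le k$. Substitute $t$ itself for this variable, turning

$$s=x\,p\,y\,\#\,z\qquad\text{into}\qquad s'=x\,u\,y\,v\,z.$$

The members of $L_\Gamma(s')$ are the trees obtained from $s$ when this variable receives a tree in $L_\Gamma(t)\subseteq L(\Gamma,p)$ and the other variables range over their languages. Hence $S\in L_\Gamma(s')\subseteq L_\Gamma(s)\subseteq L_*$.

Since $s'$ is longer than $s$, the choice of $s$ forces $|s'|\ge|S|$. By Lemma 1, $S$ is a filling of $s'$. Write

$$S=\bar x\,\bar u\,\bar y\,\bar v\,\bar z,$$

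where each barred factor occupies the same positions as the unbarred one in $s'$. Filling does not change the shape of a pattern, so $\bar y$ is a block of $S$. Therefore $\bar x\,a_p\,\bar y\,\#\,\bar z$ is a cut of $S$. As $a_p\in\Lambda_p$, this word is also a filling of $s$, and so it lies in $L_\Gamma(s)\subseteq L_*$. □

### 3.2 Learning Algorithm

We write $S[i:=c]$ for the word $S$ with its $i$-th letter overwritten by $c$.

**Algorithm 1** CUT_AND_TEST

```
Input:  a positive example T.
Output: a primitive rule.
1: S := T;
2: while MQ(S') = yes for some cut S' of S do S := S';
3: t := S;
4: for all positions i of edge labels in S and all p in Π(Γ) do
5:     if MQ(S[i := a_p]) = MQ(S[i := b_p]) = yes then t := t[i := p];
6: output r → t;
```

**Theorem 1:** ([2, Theorems 1 and 2]) Let $\Gamma$ be a fixed pFOTS program satisfying the PSI condition, and let $r\notin\Pi(\Gamma)$. Algorithm 1 exactly identifies every $L_*\in p\mathcal{GRRL}(\Gamma,r)$ from any positive example $T$ with $O(n^2)$ membership queries, where $n$ is the number of vertices of $T$.

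*Proof.* In line 2, the tree $S$ stays in $L_*$ and loses at least one vertex whenever it changes. So the loop condition is evaluated at most $n$ times. When the loop ends, no cut of $S$ is in $L_*$. Then $|S|\le|t_*|$ by Lemma 2, and $S$ is a filling of $t_*$ by Lemma 1. In particular, $S$ agrees with $t_*$ except at the predicate symbols of $t_*$.

A word queried in line 5 also has length $|t_*|$. By Lemma 1, it is accepted if and only if it is a filling of $t_*$. There are two cases.

- The $i$-th letter of $t_*$ is in $\Lambda$. Then only that letter is accepted at position $i$. Since $a_p\ne b_p$, the test fails for every $p$.
- The $i$-th letter of $t_*$ is $q\in\Pi(\Gamma)$. Then exactly the letters in $\Lambda_q$ are accepted at position $i$. By (3), the test succeeds precisely for $p=q$.

Thus $t=t_*$ in line 6, and the output is $\alpha_*$. Line 2 asks at most $|\Pi(\Gamma)|(k+1)^2n^2$ queries in total, and line 5 at most $2|\Pi(\Gamma)|n$. □

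Each queried word can be built, and checked to be a tree, in $O(n)$ time. The algorithm therefore runs in $O(n^3)$ time.

## 4. Discussion

Algorithm 1 uses only $k$, the predicate symbols with their pointers, and the pairs $(a_p,b_p)$. It therefore recovers $\alpha_*$ even when the rest of $\Gamma$ is hidden from it. The proof also never uses that there are finitely many facts. It remains valid when $\Lambda$ and the sets $\Lambda_p$ are infinite, which covers the extension noted at the end of [2, Sect. 4].

The analysis in [2] gives $O(|\Gamma|\,n^2)$ queries when the dependence on the number $|\Gamma|$ of rules is displayed. Our proof gives this bound too. The cut found in Lemma 2 takes its triple $(p,|u|,|v|)$ from a rule that is not a fact. If $\Gamma$ is known and has $g$ such rules, the learner may try only their triples, and line 2 then asks at most $gn^2$ queries. By the PSI condition, $\Gamma$ has at least $2|\Pi(\Gamma)|$ facts, so line 5 asks at most $(|\Gamma|-g)n$ queries. The total is at most $|\Gamma|\,n^2$.

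## 5. Conclusions

We have reproved the learnability theorem of Uchida et al. under the same hypotheses and with the same query bound, for any number of predicate symbols at once. Cuts specified by a block, two lengths and a label replace contraction operators and subtree matching. The choice of a longest pattern replaces the argument on refutation trees. We leave open whether the linear bound known for regular string patterns [5] holds for every background pFOTS program satisfying the PSI condition.
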